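# STABLE LEARNING IN TIME-VARYING ZERO-SUM GAMES: A SHORT, UNCONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player who tracks the equilibria of a changing game has to keep moving. Anonymous (2026) proved that, unless $\mathsf{P}=\mathsf{PPAD}$, no efficient learner with strongly sublinear path length $S_T$ attains inverse-polynomial average dynamic Nash equilibrium (NE) regret, even when the payoff variation $V_T$ is strongly sublinear. Their proof couples four time-varying games and invokes the PPAD-hardness of team zero-sum games. We prove a stronger statement in a few lines, using no outside result. Against any learners and at any horizon, a sequence built from two fixed matrices forces average dynamic NE regret at least $1/4$ while satisfying $V_T\le 2S_T$. The bound needs no complexity assumption, and it holds in expectation for randomized learners. As a complement, we determine how slowly the game must vary for stable learning to become possible.

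## 1 INTRODUCTION

Repeated play by no-regret learners solves a fixed zero-sum game (Freund & Schapire, 1999). When the payoff matrix $\mathbf A_t$ changes from round to round, the target changes with it. The *dynamic NE regret* of Zhang et al. (2022) measures how well the players keep up, by comparing their total payoff with the sum of the values of the individual games.

Two quantities describe how fast the environment and the learner move:

$$V_T:=\sum_{t=2}^T\|\mathbf A_t-\mathbf A_{t-1}\|_{\max}^2,\qquad S_T(\boldsymbol x):=\sum_{t=2}^T\|\boldsymbol x_t-\boldsymbol x_{t-1}\|_1 .$$

Anonymous (2026) showed that a known sublinear bound on $V_T$ allows vanishing average regret. Their main theorem is a negative counterpart for *strongly stable* learners, those with $S_T=O(T^{1-\delta})$ for some $\delta>0$: reaching inverse-polynomial accuracy whenever $V_T=O(T^{1-\delta})$ is PPAD-hard. The proof runs four copies of the learner to solve a 2 vs. 2 team zero-sum game. It therefore rests on the long reductions that establish the hardness of such games (Anagnostides et al., 2026; Bernasconi et al., 2026). We ask whether this machinery is needed:

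> *Can the failure of stable learners be deduced directly from how little they move?*

### 1.1 Our results

It can. The environment charges the minimizer for one side of its action set, and it changes sides only after the minimizer has moved most of its mass away. The minimizer then loses in every round, and each change of the game is paid for by the minimizer's own movement.

**Theorem 1.1** (Informal; formal version in Theorem 3.1). *For any learners and any horizon, some payoff sequence satisfies*

$$\frac{\text{DynNE-Reg}_{[T]}}{T}\ge\frac14\qquad\text{and}\qquad V_T\le 2S_T(\boldsymbol x).$$

For a strongly stable learner, this sequence has $V_T=O(T^{1-\delta})$ with the same $\delta$. Theorem 4.3 and Corollary 4.4 of Anonymous (2026) follow at once, with constant accuracy and with no restriction on running time (Corollary 3.2).

Section 3 contains the whole proof. Our second result is not used there. It shows how the exponents of $S_T$ and $V_T$ must be related in any statement of this kind.

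**Theorem 1.2** (Informal; formal version in Theorem 4.1). *Learners with $S_T=O(T^{1-\delta})$ can guarantee vanishing average dynamic NE regret under variation $V_T=O(T^{1-\gamma})$ exactly when $\gamma>2\delta$. The threshold is the same for polynomial-time and computationally unbounded learners.*

### 1.2 Related work

The closest lower bound is due to Patel (2026), who shows that a movement budget can force linear dynamic regret in online convex optimization. There the optimum alternates between the endpoints of an interval on a fixed schedule. The proof chooses a block length, bounds the error on each pair of blocks in terms of the movement spent on that pair, and sums over the pairs. That paper does not treat games or $V_T$. Its losses are affine, however, so it can be translated into an unconditional bound in our setting once the budget is below a small constant fraction of $T$. The experiment of Anonymous (2026) also uses a fixed alternating schedule.

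We thus do not claim the principle that limited movement obstructs tracking. Our contribution is an argument with no schedule to tune, no rounding, and no estimate trading error against movement, since the regret bound holds round by round. It also needs no condition on the horizon. This matters for recovering the full theorem, because the reduction of Anonymous (2026) applies at every polynomial horizon, whatever constant is hidden in $S_T=O(T^{1-\delta})$.

The ingredients of our adversary have precedents. Charging the state that an algorithm occupies is the classical adversary for metrical task systems (Borodin et al., 1992), and Altschuler & Talwar (2018) record a two-action version for switching budgets. Wang et al. (2021) hold the loss fixed until the learner's movement crosses a threshold, and bound the number of changes by the total movement. They do so for static regret, with a threshold tuned to the budget. We use the same counting idea to bound $V_T$. Finally, Zhang et al. (2022) observed that identical columns turn dynamic NE regret into the dynamic regret of a single player.

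## 2 PRELIMINARIES

**Notation.** We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $\boldsymbol e_1$ for the first basis vector, and $\mathbf 1$ for an all-ones vector. For a matrix $\mathbf A$, let $\|\mathbf A\|_{\max}$ be its largest absolute entry and let $v(\mathbf A):=\min_{\boldsymbol x}\max_{\boldsymbol y}\boldsymbol x^\top\mathbf A\boldsymbol y$ be its value. For $\boldsymbol x,\boldsymbol x'\in\Delta_m$, the coordinates of $\boldsymbol x-\boldsymbol x'$ sum to zero, so

$$|\boldsymbol x(1)-\boldsymbol x'(1)|\le\tfrac12\|\boldsymbol x-\boldsymbol x'\|_1. \tag{1}$$

**Time-varying zero-sum games.** Throughout, $m,n\ge2$. In round $t=1,\dots,T$, the minimizer picks $\boldsymbol x_t\in\Delta_m$, the maximizer picks $\boldsymbol y_t\in\Delta_n$, and the payoff is $\boldsymbol x_t^\top\mathbf A_t\boldsymbol y_t$, where $\mathbf A_t\in[-1,1]^{m\times n}$.

A *pair of learners* is any rule that determines $(\boldsymbol x_t,\boldsymbol y_t)$ from $\mathbf A_1,\dots,\mathbf A_{t-1}$ and internal randomness. The rule may depend on $m$, $n$, $T$, and a variation budget announced in advance. This covers full-matrix feedback. It also covers vector feedback, in which the two players see only $\mathbf A_t\boldsymbol y_t$ and $\mathbf A_t^\top\boldsymbol x_t$, respectively. Expectations are over the internal randomness and can be dropped for deterministic learners.

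The performance measures are

$$\text{DynNE-Reg}_{[T]}:=\Big|\sum_{t=1}^T\big(\boldsymbol x_t^\top\mathbf A_t\boldsymbol y_t-v(\mathbf A_t)\big)\Big|,$$

$$\text{Dual-Gap}_{[T]}:=\sum_{t=1}^T\Big(\max_{\boldsymbol y}\boldsymbol x_t^\top\mathbf A_t\boldsymbol y-\min_{\boldsymbol x}\boldsymbol x^\top\mathbf A_t\boldsymbol y_t\Big).$$

In each round, the payoff and the value both lie between the minimum and the maximum in the second sum. Hence, as noted by Zhang et al. (2022),

$$\text{DynNE-Reg}_{[T]}\le\text{Dual-Gap}_{[T]}. \tag{2}$$

**Definition 2.1.** A learner is *$(C,\delta)$-stable* at horizon $T$ if its strategies satisfy $\mathbb E[S_T]\le CT^{1-\delta}$ on every payoff sequence.

The strongly stable learners of Anonymous (2026) have this property for some $\delta>0$ and some $C$ independent of $T$. We allow $C$ to depend on the numbers of actions.

## 3 THE UNCONDITIONAL LOWER BOUND

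In Section 3.1 we construct a bad sequence for arbitrary learners. In Section 3.2 we specialize to stable ones.

### 3.1 Two-matrix construction

The parameter $\alpha$ below only rescales the payoffs, and $\alpha=1$ gives Theorem 1.1.

**Theorem 3.1.** *Let $T\ge1$ and $\alpha\in(0,1]$. For every pair of learners there is a deterministic sequence $\mathbf A_1,\dots,\mathbf A_T\in\{0,\alpha\}^{m\times n}$ on which*

$$\mathbb E\big[\text{DynNE-Reg}_{[T]}\big]\ge\frac{\alpha T}{4}\qquad\text{and}\qquad V_T\le2\alpha^2\,\mathbb E[S_T(\boldsymbol x)].$$

*Proof.* Let $\mathbf A^+:=\alpha\boldsymbol e_1\mathbf 1^\top$ and $\mathbf A^-:=\alpha(\mathbf 1-\boldsymbol e_1)\mathbf 1^\top$. Each is nonnegative and has a zero row, so each has value zero, and the regret equals the total payoff.

Once $\mathbf A_1,\dots,\mathbf A_{t-1}$ are fixed, so is the number $p_t:=\mathbb E[\boldsymbol x_t(1)]$. The expected payoff in round $t$ is then $\alpha p_t$ under $\mathbf A^+$ and $\alpha(1-p_t)$ under $\mathbf A^-$. Define the sequence recursively:

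> Start with a matrix whose expected payoff is at least $\alpha/2$. In each later round, keep the previous matrix unless its expected payoff would be below $\alpha/4$. In that case, switch to the other one.

The two expected payoffs sum to $\alpha$, so a round with a switch pays more than $3\alpha/4$. Thus every round pays at least $\alpha/4$, which proves the first claim.

Consider a switch in round $t$, and let $s$ be the round of the preceding switch, or $s=1$ if there is none. The matrix $\mathbf A_s$ paid at least $\alpha/2$ in round $s$ and would have paid less than $\alpha/4$ in round $t$. Hence $|p_t-p_s|>1/4$. The intervals $(s,t]$ of different switches are disjoint, so by (1) the number of switches is at most

$$4\sum_{r=2}^T|p_r-p_{r-1}|\le2\,\mathbb E[S_T(\boldsymbol x)].$$

Each switch contributes $\alpha^2$ to $V_T$, and the other rounds contribute nothing. □

The sequence depends on the learners' rule but not on their random choices, so it can be fixed before the first round.

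### 3.2 From stability to impossibility

**Corollary 3.2.** *Let $C,K,\delta>0$ and $T\ge1$. For every pair of learners whose minimizer is $(C,\delta)$-stable at horizon $T$, there is a payoff sequence with $V_T\le KT^{1-\delta}$ on which*

$$\frac{\mathbb E[\text{Dual-Gap}_{[T]}]}{T}\ \ge\ \frac{\mathbb E[\text{DynNE-Reg}_{[T]}]}{T}\ \ge\ \frac14\min\Big\{1,\sqrt{\tfrac{K}{2C}}\Big\}.$$

*In particular, for any $\epsilon<1/4$, no learner with $S_T=O(T^{1-\delta})$ guarantees average dynamic NE regret or average duality gap at most $\epsilon$ on all sequences with $V_T=O(T^{1-\delta})$.*

*Proof.* Apply Theorem 3.1 with $\alpha=\min\{1,\sqrt{K/(2C)}\}$ and use (2). For the last statement, take $K=2C$. □

**Recovering the hardness theorem.** Theorem 4.3 and Corollary 4.4 of Anonymous (2026) assert that, for some inverse-polynomial $\epsilon$, a polynomial-time learner with the following two properties would solve PPAD in polynomial time:

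1. Its path length is $O(T^{1-\delta})$ on every payoff sequence.
2. At a horizon $T=\mathsf{poly}(n)$, its average dynamic NE regret (or duality gap) is at most $\epsilon$ whenever $V_T=O(T^{1-\delta})$.

Take $\epsilon=1/(5n)$. By Corollary 3.2, no learner of any running time has both properties, which implies the assertion.

Nothing is lost in the hidden constants. Their proof applies the second property with $K=18C$ (see their Proposition C.6), while $K=2C$ suffices here. Even if a smaller $K$ is prescribed, our bound remains at least inverse-polynomial as long as $C/K\le\mathsf{poly}(n)$.

**Remark 3.3.** The sequence in Theorem 3.1 also satisfies $V_T\le\alpha^2T$, so its expected average regret is at least $\frac14\sqrt{V_T/T}$. Taking $\alpha=o(1)$ recovers the information-theoretic lower bound of Anonymous (2026, Theorem 3.6) as well.

**Remark 3.4.** Corollary 3.2 makes a reduction unnecessary. For comparison, Appendix A shows that an explicit one can also be given without team games.

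## 4 THE THRESHOLD FOR STABLE LEARNING

Corollary 3.2, like Corollary 4.4 of Anonymous (2026), uses one exponent for both the learner and the environment. We now let the two exponents differ.

**Theorem 4.1.** *Fix $m,n\ge2$, $\delta\in(0,1)$, and $\gamma,K>0$, and consider payoff sequences with $V_T\le KT^{1-\gamma}$.*

1. *If $\gamma\le2\delta$, then for every $C>0$ there is $c>0$ with the following property. For all large $T$, a single such sequence forces $\mathbb E[\text{DynNE-Reg}_{[T]}]\ge cT$ on every pair of learners whose minimizer is $(C,\delta)$-stable.*
2. *If $\gamma>2\delta$, there is a deterministic polynomial-time pair of learners, using vector feedback, whose path lengths are always $O(T^{1-\delta})$ and whose duality gap is $o(T)$ uniformly over these sequences.*

*Proof sketch.* For the first part, we smooth the square wave of Patel (2026) into a sine wave. A wave with $k$ periods has $V_T=O(k^2/T)$, and summation by parts shows that following it takes movement $\Omega(k)$. The second part is the probing algorithm of Anonymous (2026), run with blocks of length $\lceil T^\delta\rceil$. Appendix B gives both proofs in full. □

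The second part shows that some link between the exponents is necessary. For every fixed $\gamma>0$, there are efficient strongly stable learners that succeed on the whole class.

## 5 CONCLUSION

The hardness of stable learning in time-varying zero-sum games follows from one observation: an environment that changes only after the learner has moved can keep the regret linear, with variation at most twice the learner's path length. The obstruction is limited movement, and additional computation does not remove it. A separation that is due to computation alone would need a setting in which some unbounded learner succeeds under the same stability constraint.

## REFERENCES

Jason Altschuler and Kunal Talwar. Online learning over a finite action set with limited switching. In *Conference on Learning Theory*, 2018.

Ioannis Anagnostides, Ioannis Panageas, Gabriele Farina, and Tuomas Sandholm. On the convergence of no-regret learning dynamics in time-varying games. *Advances in Neural Information Processing Systems*, 36, 2023.

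Ioannis Anagnostides, Ioannis Panageas, Tuomas Sandholm, and Jingming Yan. The computational complexity of team zero-sum games. *arXiv:2606.16139*, 2026.

Anonymous. Learning in time-varying zero-sum games: Information-theoretic and computational limits. Manuscript under review for ICLR 2027, 2026.

Martino Bernasconi, Matteo Castiglioni, Andrea Celli, and Alexandros Hollender. The complexity of min-max optimization for quadratic polynomials. *arXiv:2606.17000*, 2026.

Allan Borodin, Nathan Linial, and Michael E. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4):745–763, 1992.

Xi Chen, Xiaotie Deng, and Shang-Hua Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

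Ridham Patel. When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. *arXiv:2611.02812*, 2026.

Guanghui Wang, Yuanyu Wan, Tianbao Yang, and Lijun Zhang. Online convex optimization with continuous switching constraint. *Advances in Neural Information Processing Systems*, 34:28636–28647, 2021.

Mengxiao Zhang, Peng Zhao, Haipeng Luo, and Zhi-Hua Zhou. No-regret learning in time-varying zero-sum games. In *International Conference on Machine Learning*, pp. 26772–26808, 2022.

## A FURTHER RELATED WORK

**Reductions from equilibrium computation.** Anagnostides et al. (2023) already noted a hardness obstruction to small per-player dynamic regret in general-sum games. Combining that idea with the identical-column matrices of Anonymous (2026) gives a short explicit reduction, which none of our theorems uses. It starts from the theorem of Chen et al. (2009) that finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-complete.

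Let $\mathbf P,\mathbf Q\in[0,1]^{n\times n}$ be the cost matrices of such a game. Run two copies of a deterministic pair of learners, and call the minimizers' strategies $\boldsymbol x_t$ and $\boldsymbol z_t$. Give the two copies the matrices

$$\mathbf A_t:=(\mathbf P\boldsymbol z_t)\mathbf 1^\top\qquad\text{and}\qquad\mathbf A'_t:=(\mathbf Q^\top\boldsymbol x_t)\mathbf 1^\top,$$

respectively. Since $\|\mathbf A_t-\mathbf A_{t-1}\|_{\max}\le\min\{1,\|\boldsymbol z_t-\boldsymbol z_{t-1}\|_1\}$, the first sequence has variation at most $S_T(\boldsymbol z)$. Likewise, the second has variation at most $S_T(\boldsymbol x)$. The round-$t$ terms of the two regrets are

$$\boldsymbol x_t^\top\mathbf P\boldsymbol z_t-\min_i(\mathbf P\boldsymbol z_t)_i\qquad\text{and}\qquad\boldsymbol x_t^\top\mathbf Q\boldsymbol z_t-\min_j(\mathbf Q^\top\boldsymbol x_t)_j .$$

These are the nonnegative gains from deviating at $(\boldsymbol x_t,\boldsymbol z_t)$ in the bimatrix game. If both average regrets are at most $1/(2n)$, then in some round the two gains sum to at most $1/n$. Checking all $T$ rounds finds a $1/n$-approximate equilibrium.

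## B OMITTED PROOFS OF SECTION 4

### B.1 Proof of Theorem 4.1, part 1

Let $k:=\lceil2CT^{1-\delta}\rceil$, and take $T$ large enough that $k<T/2$. Set

$$\theta:=2\pi k/T,\qquad a_t:=\sin(\theta t),\qquad\boldsymbol w:=(1,-1,\dots,-1)^\top,\qquad\mathbf A_t:=\alpha a_t\boldsymbol w\mathbf 1^\top .$$

Then $V_T\le\alpha^2\theta^2T\le4\pi^2\alpha^2(2C+1)^2T^{1-2\delta}$. As $\gamma\le2\delta$, a constant $\alpha\in(0,1]$ depending only on $C$ and $K$ ensures $V_T\le KT^{1-\gamma}$.

Put $u_t:=\boldsymbol w^\top\boldsymbol x_t$, so that $|u_{t+1}-u_t|\le\|\boldsymbol x_{t+1}-\boldsymbol x_t\|_1$. Round $t$ has payoff $\alpha a_tu_t$ and value $-\alpha|a_t|$. Since $0<2k<T$, we have $\sum_{t=1}^T\cos(2\theta t)=0$, and therefore

$$\sum_{t=1}^T|a_t|\ge\sum_{t=1}^Ta_t^2=\frac T2 .$$

The partial sums

$$b_t:=\sum_{s=1}^ta_s=\frac{\sin(\theta t/2)\,\sin(\theta(t+1)/2)}{\sin(\theta/2)}$$

satisfy $b_T=0$ and $|b_t|\le1/\sin(\pi k/T)\le T/(2k)$. Summation by parts gives

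$$\sum_{t=1}^Ta_tu_t=\sum_{t=1}^{T-1}b_t(u_t-u_{t+1})\ge-\frac{T}{2k}\,S_T(\boldsymbol x).$$

Hence $\text{DynNE-Reg}_{[T]}\ge\frac{\alpha T}{2}\big(1-S_T(\boldsymbol x)/k\big)$ for every strategy sequence. Since $\mathbb E[S_T(\boldsymbol x)]\le k/2$, the claim holds with $c=\alpha/4$. □

### B.2 Proof of Theorem 4.1, part 2

The algorithm and the outline of its analysis are from Anonymous (2026, Theorem 3.3). We change the block length and also bound the movement.

Let $d:=\max\{m,n\}$ and $H:=\lceil T^\delta\rceil$. Cut the horizon into $B:=\lceil T/H\rceil$ blocks of length $H$, the last possibly shorter. In the $i$-th round of a block, for $i\le d$, the minimizer plays action $\min\{i,m\}$ and the maximizer plays action $\min\{i,n\}$.

If rounds remain in the block, the minimizer has by then observed every column and the maximizer every row. They assemble their first observations of each into matrices $\mathbf M$ and $\mathbf N$. For the rest of the block they play a minimax strategy of $\mathbf M$ and a maximin strategy of $\mathbf N$, respectively. Both are computed by linear programming.

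Each player changes strategy at most $d+1$ times per block. Thus both path lengths are at most $2(d+1)B=O(T^{1-\delta})$ on every payoff sequence.

Let $D_b$ be the sum of $\|\mathbf A_t-\mathbf A_{t-1}\|_{\max}$ over pairs of consecutive rounds inside block $b$. For every round $t$ of that block, $\mathbf M$ and $\mathbf N$ are within $D_b$ of $\mathbf A_t$ entrywise. An entrywise change of at most $D_b$ moves every payoff, and hence the value, by at most $D_b$. So after the probing rounds,

$$\max_{\boldsymbol y}\boldsymbol x_t^\top\mathbf A_t\boldsymbol y\le v(\mathbf M)+D_b\le v(\mathbf A_t)+2D_b,$$

and symmetrically $\min_{\boldsymbol x}\boldsymbol x^\top\mathbf A_t\boldsymbol y_t\ge v(\mathbf A_t)-2D_b$. Such a round has gap at most $4D_b$, while a probing round has gap at most $2$. By Cauchy–Schwarz, $\sum_bD_b\le\sqrt{TV_T}$. Therefore

$$\frac{\text{Dual-Gap}_{[T]}}{T}\le\frac{2dB}{T}+4H\sqrt{\frac{V_T}{T}}=O\big(T^{-\delta}+T^{\delta-\gamma/2}\big),$$

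which tends to zero when $\gamma>2\delta$. □
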